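# Matching Approximation and Hardness Bounds from Oriented Percolation for Multi-Agent MDPs on One-Directional Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local policy search in an average-reward multi-agent Markov Decision Process (MDP) whose $n$ agents form a one-directional tree. Instances are grouped by three total-variation bounds on an agent's next state: $\alpha$ for the effect of its own state and action, $\beta$ for the effect of its parent's state, and $\gamma<1$ for their joint effect. These numbers define an oriented percolation model. Let $\theta$ be its percolation probability. For fixed finite state and action sets, rewards in $[0,1]$ and fixed $\varepsilon>0$, we find in $O(n)$ arithmetic operations a local policy whose reward per agent is within $\theta+\varepsilon$ of the best one. Our main result is that $\theta$ cannot be improved. For all rational parameters with $\theta>0$, no polynomial-time algorithm achieves $\theta-\varepsilon$ unless $\mathrm{NP}=\mathrm{RP}$, even on a line of agents with seven states and two actions. We also show that the fast decaying property of Qu and Li holds uniformly over such a class exactly when the percolation is strictly subcritical.

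## I. Introduction

In a multi-agent MDP, each of $n$ agents has its own state, action and reward, and the agents cooperate to maximize their long-run average reward. The joint state space is exponentially large, so an efficient algorithm has to use the structure of the interactions.

Qu and Li [1] studied the case where the agents form a one-directional tree and each agent acts on its own state alone. Their Locality-based Local Policy Search (LLPS) evaluates each agent in a model cut off $k$ hops upstream. It is near-optimal if the error of this truncation is exponentially small in $k$, which they call the fast decaying property. They proved the property for binary agents whose transition probabilities satisfy certain equalities, and asked for more general conditions.

Later work found sufficient conditions of Dobrushin type [2], [3]. These do not say what is possible when they fail, especially since an algorithm need not rely on decay at all. We therefore ask: *for a given strength of interaction, how close to the best local policy can a polynomial-time algorithm get?*

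**Our Contributions.** We measure interaction strength by a triple $\kappa=(\alpha,\beta,\gamma)$ of total-variation bounds with $\gamma<1$. Let $\theta(\kappa)$ be the percolation probability of the Domany–Kinzel model with these parameters. Rewards lie in $[0,1]$, and loss is measured per agent.

- For fixed state and action sets and fixed $\varepsilon>0$, a variant of LLPS has loss at most $\theta(\kappa)+\varepsilon$ and uses $O(n)$ operations (Theorem 2).
- If $\kappa$ is rational and $\theta(\kappa)>0$, loss $\theta(\kappa)-\varepsilon$ is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$, already on a line with seven states and two actions (Theorem 3).
- Fast decay holds with common constants for all instances of strength $\kappa$ if and only if $\kappa$ is strictly subcritical (Theorem 8).

For example, suppose that any two rows of each local transition matrix are within total variation $p$. The condition of [2] covers this class for $p<1/2$. If $\mathrm{NP}\ne\mathrm{RP}$ and there are at least seven states and two actions, the class has an approximation scheme exactly when $p\le p_c$. Here $p_c$ is the critical probability of oriented site percolation, numerically about $0.7055$ [18].

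The lower bound is the main new result. It is a worst-case statement, and we do not prove it for fewer than seven states. In particular, it does not concern the random binary instances simulated in [1].

### A. Related Work

**Locality in Networked MDPs.** Qu, Lin, Wierman and Li [2] prove exponential decay on general graphs under a row-sum condition, which for our classes reads $\alpha+\beta<1$. Recent finite-sample work draws on the same condition [4]. Chakraborty et al. [3] use the spectral radius of a policy-dependent influence matrix instead. On a one-directional tree the interaction matrix of [2] is triangular, with spectral radius at most $\alpha<1$. This includes our hard instances, so a spectral bound on that matrix does not imply tractability.

**Computational Complexity Results.** Succinctly described MDPs are intractable in general [5], and networked MDPs on general graphs can encode NP-hard problems [2]. Those results do not quantify approximability in terms of interaction strength. Our theorems are closer in form to those of Weitz [6] and Sly [7], who identify a phase transition of the hard-core model with the onset of hardness for approximate counting.

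**Noisy Cellular Automata.** Bounding influence by a percolation of disagreements is classical [8], [9]. Our upper bound combines this method with the dynamic program of [1]. Gács [10] computes reliably in one dimension under arbitrary errors of sufficiently small rate. Our construction handles only erasures and uses agent-dependent rules, but it works up to the percolation threshold with a fixed number of states.

**Oriented Percolation.** The percolation model is an asymmetric form of that of Domany and Kinzel [11]. Our estimates for it adapt Durrett's edge and block arguments [12], Kuczek's break points [13], and a self-duality of the kind found in [14]. We also use theorems of Bezuidenhout and Gray [15] and Hartarsky [16].

## II. Problem Formulation

**Dependence Graph and Transitions.** The $n$ agents form a rooted tree. Each has a state in a finite set $S$ and an action in a finite set $A$. Given the present, the agents move independently. Agent $i$ draws its next state from $P_i(\cdot\mid x,y,u)$, where $x$ is its state, $y$ is its parent's state and $u$ is its action. For the root there is no dependence on $y$. We write $c_i$ for the children of $i$, $\tilde\Delta_i^k$ for its ancestors within $k$ hops, and $\Delta_i^k=\{i\}\cup\tilde\Delta_i^k$.

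**Interaction Strength.** A triple $\kappa=(\alpha,\beta,\gamma)$ is *admissible* if
$$\max(\alpha,\beta)\le\gamma\le\alpha+\beta,\qquad \gamma<1 .$$
The class $\mathfrak M(\kappa)$ consists of the instances in which every agent satisfies
$$
\mathrm{TV}\big(P_i(\cdot\mid x,y,u),P_i(\cdot\mid x',y',u')\big)\le
\begin{cases}\alpha&\text{if }y=y',\\ \beta&\text{if }(x,u)=(x',u'),\\ \gamma&\text{always.}\end{cases}\tag{1}
$$
The smallest valid constants always satisfy $\max(\alpha,\beta)\le\gamma\le\alpha+\beta$. So the only real assumption is $\gamma<1$, which holds, for example, when all transition probabilities are positive. Throughout, $\kappa$ is fixed and admissible.

**Local Policy and Average Reward.** A local policy $\zeta$ consists of maps $\zeta_i:S\to A$. Under $\zeta$, two copies of the system can be coupled in one step with probability at least $(1-\gamma)^n$. Hence there is a unique stationary distribution, with marginals $\pi_i(\zeta)$. Given rewards $r_i:S\to[0,1]$, put
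$$R_i(\zeta)=\mathbb E_{s_i\sim\pi_i(\zeta)}\,r_i(s_i),\qquad R(\zeta)=\frac1n\sum_iR_i(\zeta).$$
The *loss* of $\zeta$ is $\max_{\zeta'}R(\zeta')-R(\zeta)$, with the maximum over local policies.

**Percolation Model.** A *site* $(i,t)\in\mathbb Z^2$ has *layer* $i$ and *time* $t$. The sites receive independent random sets $\omega(i,t)$ with the following law.

| $\omega(i,t)$ | $\{\mathrm{own},\mathrm{par}\}$ | $\{\mathrm{own}\}$ | $\{\mathrm{par}\}$ | $\emptyset$ |
|---|---|---|---|---|
| probability | $\alpha+\beta-\gamma$ | $\gamma-\beta$ | $\gamma-\alpha$ | $1-\gamma$ |

A *path* runs backward in time. From $(i,t)$ it may take an *own step* to $(i,t-1)$ if $\mathrm{own}\in\omega(i,t)$, and a *parent step* to $(i-1,t-1)$ if $\mathrm{par}\in\omega(i,t)$. These steps are available with probabilities $\alpha$ and $\beta$. Define
$$\theta_k=\mathbb P(\text{a path with $k$ steps starts at the origin}),\qquad \theta=\theta(\kappa)=\lim_{k\to\infty}\theta_k .$$
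Counting paths gives $\theta_k\le(\alpha+\beta)^k$.

The associated *Domany–Kinzel chain* $\eta$ on $\{0,1\}^{\mathbb Z}$ sets $\eta_i(t+1)=1$, independently over $i$, with probability $q(\eta_i(t),\eta_{i-1}(t))$, where
$$q(0,0)=0,\quad q(1,0)=\alpha,\quad q(0,1)=\beta,\quad q(1,1)=\gamma .$$
The indicator that a path leads from $(i,t)$ to time $0$ is this chain started from all ones. For that initial state, therefore, $\mathbb P(\eta_i(k)=1)=\theta_k$.

## III. Worst-Case Locality-based Policy Search

**Overview.** We keep the dynamic program of LLPS and change the approximated reward so that its error is one-sided. This saves a factor of two, which is needed to match the lower bound.

### A. Definition of Approximated Reward

Let
$$\underline R_i^k(\zeta)=\min_{s}\ \mathbb E\big[r_i(s_i(k))\mid s(0)=s\big].$$
Influence moves at most one hop per step. The expectation therefore depends only on the initial states and policies in $\Delta_i^k$, and it does not depend on how the $k$-hop parent moves. It can be computed with $k$ multiplications by a matrix of order at most $|S|^{k+1}$.

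### B. Approximation Error

**Lemma 1.** *For any instance in $\mathfrak M(\kappa)$ and any local policy, the laws of $s_i(k)$ from any two initial states are within total variation $\theta_k$. Consequently*
$$\underline R_i^k(\zeta)\le R_i(\zeta)\le\underline R_i^k(\zeta)+\theta_k .\tag{2}$$

*Proof.* Number the agents from the root to $i$ consecutively, and run two copies of them. At each step, couple the two transitions of each agent maximally, independently over agents. Let $d_j(t)$ indicate that the copies disagree at agent $j$, and put $d_j=0$ for indices before the root.

By (1), $d_j(t+1)=1$ has conditional probability at most $q(d_j(t),d_{j-1}(t))$. Since $q$ is monotone, induction shows that $d$ is stochastically dominated by $\eta$ started from all ones. Hence $\mathbb P(d_i(k)=1)\le\theta_k$. Averaging the initial state over the stationary distribution gives (2). ∎

### C. Optimizing the Approximated Reward

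**Algorithm 1.**

1. From the leaves to the root, compute for every $\zeta_{\tilde\Delta_i^k}$
$$V_i(\zeta_{\tilde\Delta_i^k})=\max_{\zeta_i}\Big[\underline R_i^k(\zeta_{\Delta_i^k})+\sum_{j\in c_i}V_j(\zeta_{\tilde\Delta_j^k})\Big].$$
2. From the root to the leaves, let $\zeta_i^*$ attain this maximum, given the policies already chosen for the ancestors of $i$.

**Theorem 2.** *On every instance in $\mathfrak M(\kappa)$, Algorithm 1 returns a local policy with loss at most $\theta_k$. It uses $O(nB^k)$ arithmetic operations, where $B$ depends only on $|S|$ and $|A|$.*

*Proof.* By induction, $V_i$ is the maximum of $\sum_j\underline R_j^k$ over the policies in the subtree of $i$, the sum running over that subtree. So $\zeta^*$ maximizes $\sum_i\underline R_i^k$. For any $\zeta$, (2) gives
$$R(\zeta^*)\ge\frac1n\sum_i\underline R_i^k(\zeta^*)\ge\frac1n\sum_i\underline R_i^k(\zeta)\ge R(\zeta)-\theta_k .$$
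Each agent and each edge is processed for at most $|A|^{|S|(k+1)}$ tuples of policies, which gives the operation count. ∎

## IV. A Matching Hardness Result

**Theorem 3.** *Let $\kappa$ be rational with $\theta=\theta(\kappa)>0$, and let $0<\varepsilon<\theta/2$. Consider the instances in $\mathfrak M(\kappa)$ whose graph is a line and which have $|S|=7$ and $|A|=2$.*

*(a) It is NP-hard to distinguish between the following two cases.*

- *Some policy in which each agent repeats one action has $R\ge\theta-\varepsilon$.*
- *Every policy, even a centralized and history-dependent one, has long-run average reward at most $\varepsilon$ per agent.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, with probability at least $2/3$, a local policy with loss at most $\theta-\varepsilon$.*

Duplicating states and actions extends the theorem to larger $S$ and $A$.

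**Corollary 4.** *Assume $\mathrm{NP}\neq\mathrm{RP}$, and fix $|S|\ge7$, $|A|\ge2$ and $p<1$. On $\mathfrak M(p,p,p)$, every fixed positive loss is attainable in polynomial time if and only if $p\le p_c$.*

*Proof.* The triple $(p,p,p)$ gives oriented site percolation. We have $\theta=0$ for $p\le p_c$, where the case $p=p_c$ follows from Step 1 of the Appendix. Theorem 2 then applies. For $p>p_c$, apply Theorem 3 with a rational parameter in $(p_c,p]$. ∎

We prove Theorem 3 by reduction from 3-SAT. The obstacle is that every agent forgets its state at a constant rate, and errors cannot be made rare because $\kappa$ may be arbitrarily close to critical. Data survive only by travelling down the line. However, when $\theta>0$ they can travel at two different speeds. We lay out a tape along the time axis and move a head over it by giving the head and the tape different speeds. The actions write an assignment on the tape, and the head then checks the clauses.

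### A. Agents and Travel Times

The agents are $0,1,\dots,N$, with root $0$. A state is either $\bot$ or a pair $(h,m)$, with *head* $h\in\{0,1,2\}$ and *mark* $m\in\{0,1\}$. Independently at each time, the root is $(1,0)$ with probability $\lambda$ and $(0,0)$ otherwise. A root site in state $(1,0)$ is called a *seed*.

At time $t$, agent $i\ge1$ draws $\omega(i,t)$ and forms
$$
x=\begin{cases}g_i(s_i(t-1),a_i(t-1))&\text{if }\mathrm{own}\in\omega(i,t),\\ \bot&\text{otherwise,}\end{cases}
\qquad
y=\begin{cases}f_i(s_{i-1}(t-1))&\text{if }\mathrm{par}\in\omega(i,t),\\ \bot&\text{otherwise.}\end{cases}
$$
The maps $f_i$ and $g_i$, specified below, fix $\bot$ and send pairs to pairs. If $x=y=\bot$, the new state is $\bot$. If exactly one of them is a pair, that pair is the new state. If both are pairs, each coordinate is chosen according to its *mode*:

- in mode *fast* it is taken from $y$;
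- in mode *slow* it is taken from $x$;
- in mode *max*, used only for marks, the larger value is taken.

Using the same $\omega(i,t)$ for two inputs verifies (1). So every such system belongs to $\mathfrak M(\kappa)$.

In this section, paths stop on reaching layer $0$. A site is *live* if a path leads from it to layer $0$. If no path from a site reaches time $0$, its state is a pair exactly when it is live.

The *fast path* from a live site takes the parent step whenever that step is available and leads to a live site, and takes the own step otherwise. The *slow path* prefers the own step in the same way. A coordinate in mode fast or slow is thus inherited along the fast or slow path.

**Lemma 5.** *Suppose $\theta>0$. There are constants $1\le\tau_f<\tau_s<\infty$ and $c>0$ such that the following holds for all large $K$. Put $N=K^{15}$ and $\delta(d)=\max(d,K)^{2/3}$. For each site $z$ in layers $1,\dots,N$ there is an event $G_z$, determined by $\omega$ and of probability at least $1-e^{-cK^{1/5}}$, on which:*

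1. *Every path from $z$ has fewer than $N^2$ steps.*
2. *If a path starts at a site reachable from $z$ and ends on first descending $d$ layers, its number of steps lies between $\tau_fd-\delta(d)$ and $\tau_sd+\delta(d)$.*
3. *If that path is an initial part of a fast path, its number of steps is within $\delta(d)$ of $\tau_fd$. For a slow path, it is within $\delta(d)$ of $\tau_sd$.*

The proof is in the Appendix. We write $D=\tau_s-\tau_f$. The reduction does not need to know these constants.

We also use a *crossing property*. A path occupies an interval of times in each layer, so two paths that are disjoint in a layer enter the next layer in the same time order. Hence two paths whose order is reversed on entering a lower layer share a site above that layer.

### B. The Reduction

A *stage* is a run of consecutive agents with the same modes. In a stage, $f_i$ is the identity except possibly at the first agent, where we call it the *entry map*. The table defines seven operations, where $e\in\{1,2\}$ and $\ell,L$ are lengths chosen below. The maps leave unchanged whatever is not listed.

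| Operation | Stages | Head mode | Mark mode | Maps |
|---|---|---|---|---|
| Right | one, length $L$ | slow | fast | none |
| Left | one, length $L$ | fast | slow | none |
| Choose | one, length $\ell$ | slow | slow | under action 1, each $g_i$ turns $h=1$ into $h=2$ |
| Write($e$) | two, length $\ell$ each | slow, then fast | max | first entry map sets $m=1$ if $h=e$ |
| Reset | one, length $\ell$ | fast | fast | entry map turns $h=2$ into $h=1$ |
| Read | one, length $\ell$ | fast | fast | entry map sends $(1,0)$ to $(2,0)$ |
| Check | one, length $\ell$ | fast | fast | entry map replaces $h$ by $\max(h-1,0)$ |

The *position* of an operation is the number of Rights before it minus the number of Lefts before it.

Let $\varphi$ be a 3-CNF formula. Assign position $2j-1$ to the literal $x_j$ and position $2j$ to $\neg x_j$. Starting at agent 1, we lay out the following *program*, where moving means inserting the required Rights or Lefts.

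1. For each variable $x_j$: Choose; move to $x_j$ and Write(1); move to $\neg x_j$ and Write(2); Reset.
2. For each clause: move to each of its literals in turn and Read; then Check.

The value $h=2$ after Choose means "true", so the head marks the false literals. It survives a Check only if it has found an unmarked literal in the clause.

Let $J$ be the number of stages. Take $\ell=J^8$ and $L=3J\ell$. The program then has $K\le3J^{10}$ agents. Put
$$N=K^{15},\qquad\lambda=K^{-2},\qquad\delta=K^{2/3}.$$
Agents $K+1,\dots,N$ form a final *broadcast stage*, with head mode fast, mark mode max and entry map $(h,m)\mapsto(0,\mathbf 1\{h\ne0\})$. These agents earn reward 1 when their mark is 1. All other rewards are 0.

The instance is constructed in polynomial time. By padding $\varphi$ we may assume that $J$ is large. Since $J\delta=O(J^{23/3})$, we then have
$$D\ell>(2J+3)\delta.\tag{3}$$

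Let $b_j$ be the last layer of stage $j$, with $b_0=0$ and $b_J=K$. The *head line* of a live site in layers $0,\dots,K$ is the path that follows, in each stage, the fast or slow path according to the head mode. If $z_j$ denotes its first site in layer $b_j$, then the head at $z_j$ is obtained from the state at $z_{j-1}$ by the maps of stage $j$. No map turns $h=0$ into a nonzero head. So the head line of a site with $h\neq0$ ends at a seed and has $h\ne0$ throughout.

In the next two lemmas, $z=(i,t)$ is a site of the broadcast stage with $t>2N^2$, and $G_z$ holds. Then no path from $z$ reaches time $0$. All paths considered in the proofs start at sites reachable from $z$.

### C. Soundness

**Lemma 6.** *Whatever actions are taken, if the mark at $z$ is 1, then $\varphi$ is satisfiable.*

*Proof.* Some site $z_J$ in layer $K$, reachable from $z$, has $h\ne0$. Follow its head line. Declare a variable true if the head on this line is 2 at the end of that variable's Choose, and false if it is 1. For each false literal, the head on this line equals $e$ at the Write($e$) of that literal.

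We claim that the line sees mark 1 at every Read of a false literal. This proves the lemma. Indeed, the head is 1 at the start of each clause and survives the Check, so some Read in the clause saw mark 0, and the corresponding literal is true.

Let the Write of the false literal occupy stages $j-1$ and $j$, and let the Read be stage $j'+1$. We must show that $z_{j'}$ has mark 1.

Follow a second path from $z_{j'}$ down to layer $b_j$. It obeys the mark mode where that mode is fast or slow, and the head mode where the mark mode is max. Let $v$ be its first site in layer $b_j$. No map in the program erases a mark, so it suffices to show that $v$ has mark 1.

Compare the numbers of steps that the head line and the second path take in one stage. Up to an error of $2\delta$, the difference is $DL$ in a Right, $-DL$ in a Left and $0$ otherwise. The Write and the Read have the same position, so the terms $\pm DL$ cancel. Hence the times of $v$ and $z_j$ differ by at most $2J\delta$.

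The head line crosses the two Write stages in $(\tau_s+\tau_f)\ell\pm2\delta$ steps. The slow path from $v$ crosses them in $2\tau_s\ell\pm\delta$ steps, and the fast path from $v$ in $2\tau_f\ell\pm\delta$ steps. By (3), the slow path enters layer $b_{j-2}$ at a time strictly earlier than that of $z_{j-2}$, and the fast path at a time strictly later. By the crossing property, one of them meets the head line inside the Write stages.

The entry map of the Write sets a mark on the head line. Mode max carries it along the head line to the meeting site, and from there to $v$. ∎

### D. Completeness

Put $\Lambda=\lceil\tau_sK+\delta\rceil$. Call a seed *isolated* if no other seed occurs within time $\Lambda$ of it. Suppose that an assignment $\sigma$ satisfies $\varphi$. Let $\zeta^\sigma$ be the policy in which the Choose agents of true variables always play 1 and all other agents play 0.

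**Lemma 7.** *Under $\zeta^\sigma$, let $v$ be a live site in layer $K$ that is reachable from $z$. If the head line of $v$ ends at an isolated seed, then $v$ has head 1.*

*Proof.* By (3), a slow path through a Choose has at least $\tau_s\ell-\delta>\ell$ steps, so it contains an own step. Thus, on any head line ending at a seed, the head after a Choose is 2 if the variable is true under $\sigma$ and 1 otherwise. On head lines ending elsewhere it is 0. Therefore, among the sites reachable from $z$, marks are created in the program only by the Writes of false literals.

Let $u$ be the isolated seed. It suffices to show that the head line of $v$ sees mark 0 at each Read of a true literal, since the head then leaves every Check with value 1.

Suppose instead that such a Read is applied to a site $z_j$ of this line with mark 1. Trace the mark backward. This gives a path that obeys the mark mode wherever that mode is fast or slow. The root has no marks, so the trace ends at a site with nonzero head, to which the entry map of a Write was applied. Continue along the head line of that site to a seed $u'$.

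Both $u$ and $u'$ are reachable from $v$, so both occur at most $\Lambda$ steps before $v$. Isolation gives $u'=u$. We now have two paths from $z_j$ to $u$, and they must have equally many steps.

Compare them stage by stage. Below the Write, both obey the head mode and differ by at most $2\delta$ per stage. From the Write on, they differ by $DL\pm2\delta$ in a Right, by $-DL\pm2\delta$ in a Left, and by at most $D\ell+2\delta$ in any other stage. The Write belongs to a false literal and the Read to a true one, so their positions differ. It follows that
$$DL\le J(D\ell+2\delta)\le2JD\ell,$$
which contradicts $L=3J\ell$. ∎

### E. Proof of Theorem 3

**Unsatisfiable formulas.** By Lemma 6, under any policy, each agent has expected reward at most $e^{-cK^{1/5}}$ at every time $t>2N^2$.

**Satisfiable formulas.** Use $\zeta^\sigma$, and let $z=(i,t)$ with $i\ge K+K^{14}$ and $t>2N^2$. Since $\alpha<1$, an infinite path almost surely reaches layer $0$. So $z$ is live with probability at least $\theta$. Condition on a value of $\omega$ for which $z$ is live and $G_z$ holds.

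For $j=1,\dots,K^3$, follow the slow path from $z$ for $jK^{11}$ layers, and then the fast path until it enters layer $K$ at a site $v_j$. Let $u_j$ be the end of the head line of $v_j$. By Lemma 5, the number of steps from $z$ to $v_j$ is
$$\tau_f(i-K)+jDK^{11}\pm2K^{10}.$$
The times of the sites $u_j$ therefore differ pairwise by at least $DK^{11}-4K^{10}-\Lambda>2\Lambda$.

The root's states are independent of $\omega$. So the events that $u_j$ is an isolated seed are independent, and each has probability $\lambda(1-\lambda)^{2\Lambda}\ge\lambda/2$. With probability at least $1-e^{-K/2}$, one of them occurs. Then $v_j$ has head 1 by Lemma 7, and the broadcast stage carries a mark to $z$.

All but a fraction $O(1/K)$ of the agents have $i\ge K+K^{14}$. Hence $R(\zeta^\sigma)\ge\theta-O(1/K)$. This proves (a).

**Finding a policy.** Suppose that an algorithm as in (b) exists, and run it on our instance. If $\varphi$ is satisfiable and large, then with probability at least $2/3$ the returned policy $\zeta$ has $R(\zeta)\ge\varepsilon/2$.

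Simulate $\zeta$ for $t=2N^2+1$ steps from a fixed initial state, and record the reward of a uniformly random agent. An action matters only through an own step, and it is then a function of the state at the site that this step leads to. So on $G_z$, the state at $z=(i,t)$ is determined by $\omega$ and the root's states at positive times, regardless of the initial state. Comparing with a stationary start shows that the recorded reward has mean within $e^{-cK^{1/5}}$ of $R(\zeta)$.

If $\varphi$ is unsatisfiable, this mean is at most $e^{-cK^{1/5}}$. Repeating the experiment therefore decides 3-SAT with bounded error. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

**Positive transition probabilities.** Mixing each $P_i$ with the uniform distribution, with weight $N^{-4}$, preserves (1). The analysis of a site involves only $O(N^3)$ updates, so the probabilities above change by $O(1/N)$. Theorem 3 therefore also holds with all transition probabilities positive. We do not prove it with a lower bound on them that is independent of $n$.

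## V. Fast Decaying Property

As in [1], let $\hat\pi_i^k(\zeta)$ be the stationary law of agent $i$ when the states of its $k$-hop parent, if it has one, are replaced by independent uniform variables. An instance is *$(C,\rho)$-fast decaying* if $\|\pi_i(\zeta)-\hat\pi_i^k(\zeta)\|_1\le C\rho^k$ for all $i$, $k$ and $\zeta$. Call $\kappa$ *strictly subcritical* if $\theta(\mu\kappa)=0$ for some $\mu>1$ with $\mu\kappa$ admissible.

**Theorem 8.** *Every instance in $\mathfrak M(\kappa)$ satisfies $\|\pi_i(\zeta)-\hat\pi_i^k(\zeta)\|_1\le2\theta_k$. There are constants $C$ and $\rho<1$ for which all instances in $\mathfrak M(\kappa)$ are $(C,\rho)$-fast decaying if and only if $\kappa$ is strictly subcritical. In that case, for fixed $S$ and $A$, Algorithm 1 attains loss $\varepsilon$ in $n\cdot\mathrm{poly}(1/\varepsilon)$ operations.*

*Proof.* Given the initial states in $\Delta_i^k$, the law of $s_i(k)$ is the same in the true and truncated models. Both $\pi_i$ and $\hat\pi_i^k$ are mixtures of these laws, so Lemma 1 gives the first claim.

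Hartarsky [16, Theorem 2.1] considers any attractive finite-range binary probabilistic cellular automaton whose updates are kept with probability $\mu$ and otherwise replaced by 0. He proves that, for $\mu$ strictly below the critical value, the density of ones started from all ones decays exponentially. For the Domany–Kinzel chain, this operation multiplies $\kappa$ by $\mu$. So $\theta_k$ decays exponentially when $\kappa$ is strictly subcritical. Fast decay follows, and Theorem 2 with $k=O(\log(1/\varepsilon))$ gives the operation count.

Conversely, suppose that common constants exist. Take a line of the agents of Section IV, with $\lambda=0$, identity maps and mark mode max. The true model has no marks in stationarity. In the truncated model, given that a path from $(i,t)$ descends $k$ layers, the site has mark 1 with probability at least $3/7$. So the probability of descending $k$ layers decays exponentially in $k$.

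Among the sites reached from the origin in a given number of steps, the one in the highest layer has no own step with probability $1-\alpha$. Hence
$$\theta_m\le\mathbb P(\text{some path descends $k$ layers})+\mathbb P\big(\mathrm{Bin}(m,1-\alpha)<k\big).$$
Taking $k=\lfloor(1-\alpha)m/2\rfloor$ shows that $\theta_m$ decays exponentially.

Fix $m$ with $(m+1)\theta_m<1$. By continuity, this also holds at $\mu\kappa$ for some $\mu>1$. At most $m+1$ sites are reached in $m$ steps, so $\theta_{jm}\le((m+1)\theta_m)^j$. Thus $\theta(\mu\kappa)=0$. ∎

## VI. Conclusion

Consider one-directional trees with rational admissible interaction strength $\kappa$, and fix at least seven states and two actions. Unless $\mathrm{NP}=\mathrm{RP}$, the infimum of the losses attainable in polynomial time is the percolation probability $\theta(\kappa)$. Local truncation is therefore optimal in the worst case, even in the regime where influence does not decay. We do not know whether the same constant is optimal with fewer states, or what the corresponding constant is when influence runs in both directions along an edge.

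## Appendix

### A. Proof of Lemma 5

Here paths are not stopped at layer $0$. We use coordinates $(x,t)$, where $t$ counts steps backward in time and $x$ counts layers descended. An own step leads from $(x,t)$ to $(x,t+1)$, and a parent step to $(x+1,t+1)$. The constants $C,c>0$ may change from line to line.

Let $\xi_t^H$ be the set of positions reached at time $t$ from $H\times\{0\}$, and write $\xi_t^0$ when $H=\{0\}$. Define the edges
$$X_t^+=\max\xi_t^{(-\infty,0]},\qquad X_t^-=\min\xi_t^{[0,\infty)}.$$
They are integrable, because each starting site survives $t$ steps with probability at least $\gamma^t$, independently for sites more than $t$ apart. The reflection $x\mapsto t-x$ exchanges the two edges and exchanges $\alpha$ with $\beta$, so arguments for $X^+$ also apply to $X^-$. We use three facts.

**(F1)** Paths that change order share a site. Hence $X_t^+=\max\xi_t^0$ and $X_t^-=\min\xi_t^0$ whenever $\xi_t^0\ne\emptyset$.

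**(F2)** If $\xi_{t-1}^0\ne\emptyset$ and $\xi_t^0=\emptyset$, then $X_t^+<X_t^-$. Indeed, the paths to $X_t^+$ and $X_t^-$ must avoid a path of $t-1$ steps from the origin. They are thus strictly on opposite sides of it at time $t-1$, and one step cannot close a gap of two.

**(F3)** Restarting from a full half-line bounds $X_{t+u}^+-X_t^+$ above by a copy of $X_u^+$ that is independent of the past. The subadditive ergodic theorem, applied as in [12], gives $X_t^\pm/t\to v_\pm$ almost surely, where
$$v_+=\inf_t\frac{\mathbb EX_t^+}{t}\le1,\qquad v_-=\sup_t\frac{\mathbb EX_t^-}{t}\ge1-\alpha>0 .$$
By (F1), $\theta>0$ implies $v_-\le v_+$.

**Step 1: $\theta(\mu\kappa)>0$ for some $\mu<1$.**

Since $\theta>0$, we have $\alpha+\beta\ge1>\gamma$, and so $\alpha,\beta>0$. Put $w=(\alpha+\beta-\gamma)/(\alpha\beta)$. Then $0<w\le1/\max(\alpha,\beta)\le2$, with $w<2$ if $\alpha+\beta>1$. For $a,b\in\{0,1\}$,
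$$1-wq(a,b)=(1-w\alpha a)(1-w\beta b).$$
Identify configurations with subsets of $\mathbb Z$. Let $\eta'$ be one step of the Domany–Kinzel chain from $\eta$. Let $Y'$ be one step of its mirror image from a finite set $Y$. With the convention $0^0=1$, the factorization gives
$$\mathbb E(1-w)^{|\eta'\cap Y|}=(1-w\alpha)^{|\eta\cap Y|}(1-w\beta)^{|(\eta+1)\cap Y|}=\mathbb E(1-w)^{|\eta\cap Y'|}.$$
Iterating from $\eta=\mathbb Z$ and $Y_0=\{0\}$ gives $w\theta_t=\mathbb E[1-(1-w)^{|Y_t|}]$. Therefore
$$(1-|1-w|)\,\mathbb P(Y_t\ne\emptyset)\le w\theta_t\le2\,\mathbb P(Y_t\ne\emptyset).\tag{4}$$
By the right inequality, $Y$ survives with positive probability.

We now use the theorem of Bezuidenhout and Gray [15], in the form given in [16, Theorem 1.1]. Among translation-invariant attractive binary probabilistic cellular automata of fixed finite range without memory, those that have positive death probability and survive from a single site form an open set. Our chain has death probability $1-\gamma>0$. So $Y$ also survives at $\mu'\kappa$ for some $\mu'<1$.

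Counting paths gives $\mu'(\alpha+\beta)\ge1$. For $\mu\in(\mu',1)$, the chain survives at $\mu\kappa$ and $\mu(\alpha+\beta)>1$. The left inequality of (4), applied at $\mu\kappa$, gives $\theta(\mu\kappa)>0$.

**Step 2: $v_-<v_+$.**

Emptying each $\omega(x,t)$ independently with probability $1-\mu$ turns $\kappa$ into $\mu\kappa$. Apply this thinning to the rows at times $0,1,\dots,t-1$ in turn.

Let $H$ be the set reached from $(-\infty,0]$ at time $j$ when the earlier rows are thinned, and let $x=\max H$. For a set $H'$, let $\Phi(H')$ be the largest position reached at time $t$ from $H'\times\{j\}$ through unthinned rows. Since $\Phi$ turns unions into maxima,
$$\Phi(H)-\Phi(H\setminus\{x\})=\big(\Phi(\{x\})-\Phi(H\setminus\{x\})\big)^+\ge\Phi((-\infty,x])-\Phi((-\infty,x-1]).$$
Given $H$, the right side has mean 1 by translation invariance.

Thinning row $j$ amounts to deleting sites of $H$, and it deletes $x$ with probability $1-\mu$. So it lowers $\mathbb EX_t^+$ by at least $1-\mu$. Summing over the rows and using (F3) at $\mu\kappa$, we obtain
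$$v_+(\kappa)\ge v_+(\mu\kappa)+1-\mu>v_-(\mu\kappa)\ge v_-(\kappa).$$

**Step 3: finite clusters are short.** We show that
$$\mathbb P(\xi_{t-1}^0\ne\emptyset,\ \xi_t^0=\emptyset)\le Ce^{-ct}.\tag{5}$$

Fix $\epsilon>0$. We first claim that, with probability tending to 1 as $M\to\infty$, some path stays within $\epsilon M$ of the line $x=v_+t$ for $0\le t\le M$.

Take a path from $(-\infty,0]$ to $X_M^+$. By (F3), with probability tending to 1 we have $|X_t^+-v_+t|\le\epsilon M/3$ for all $t\le M$. This bounds the path on the right. If the path is more than $\epsilon M$ to the left of the line at time $M-u$, then it gains at least $v_+u+2\epsilon M/3$ in its last $u$ steps, starting from one of $O(M^2)$ sites.

Choose $u_0$ with $\mathbb EX_{u_0}^+<(v_++\epsilon/3)u_0$. The largest gain from a given site is at most $u_0$ plus a sum of $\lfloor u/u_0\rfloor$ independent copies of $X_{u_0}^+$, which are bounded above. By Chernoff's bound, the required gain has probability at most $Ce^{-cM}$. A union bound proves the claim. The same claim holds for $v_-$.

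Now let $\bar v=(v_++v_-)/2$ and $y=2(x-\bar vt)/(v_+-v_-)$. In the coordinates $(y,t)$ the edge speeds are $\pm1$. For $i+j$ even, give block $(i,j)$ the centre $(y,t)=(2iM,3jM)$. Call the block *good* if each of the two lines of speed $\pm1$ through its centre is followed by a path to within $M/10$, throughout the times $(3j-1)M\le t\le(3j+3)M$.

These events have a finite range of dependence that does not grow with $M$. By the claim, their probabilities tend to 1 uniformly. By [17], for a large fixed $M$ the good blocks dominate independent oriented site percolation with density as close to 1 as we wish.

The two paths of a good block meet within $M/10$ of time $3jM$. If $(i,j)$ and $(i\pm1,j+1)$ are good, the path of speed $\pm1$ in the first meets the path of speed $\mp1$ in the second within $M/10$ of time $(3j+\tfrac52)M$. These meetings occur in increasing order of time, so a chain of good blocks carries a path.

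We use the standard contour estimate for oriented percolation with density near 1 [12, §§10–11]: except with probability $Ce^{-cj}$, some chain leads from a block $(i,0)$ with $i\le-2$ to a block $(i',j)$ with $i'\ge1$. Take $j=\lfloor t/3M\rfloor$ and continue along the path of speed $+1$ in the last block. This gives
$$\mathbb P(X_t^+\le\bar vt)\le Ce^{-ct}.$$
Likewise $\mathbb P(X_t^-\ge\bar vt)\le Ce^{-ct}$. Together with (F2), these bounds prove (5).

**Step 4: concentration of the extreme paths.**

Say that a site *percolates* if an infinite path starts there. Suppose that the origin percolates. Let $Z^+$ be the infinite path that takes the parent step whenever it is available and leads to a percolating site. It is the rightmost infinite path from the origin. Define $Z^-$ in the same way, preferring own steps.

Following [13], call $t$ a *break time* if $(X_t^+,t)$ percolates. At a break time, $Z_t^+=X_t^+$. Let $0=T_0<T_1<\cdots$ be the break times.

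By (F1), if the cluster of $(X_u^+,u)$ reaches time $t$, then it contains $(X_t^+,t)$. So the event that the origin percolates, $T_1=t$ and $X_t^+=x$ is the intersection of the following two events:

- the site $(x,t)$ percolates;
- $\max\xi_t^0=x$, and none of the clusters of $(X_u^+,u)$ with $0<u<t$ reaches time $t$.

The first depends on the rows from time $t$ on, and the second on the earlier rows. After $T_1$, the edge is that of the cluster of $(x,t)$. Hence, given that the origin percolates, the increments of $(T_j,Z_{T_j}^+)$ are independent and identically distributed.

To bound $T_1$, follow the cluster of $(X_1^+,1)$. If it is first empty at time $u$, follow the cluster of $(X_u^+,u)$, and so on. The lifetimes of these clusters are independent and identically distributed. Each is infinite with probability $\theta$, and their finite values obey (5). So the starting time of the first infinite cluster has an exponential tail. This time bounds $T_1$, and conditioning on an event of probability $\theta$ preserves the exponential tail.

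Thus $Z_{T_j}^+-v_+T_j$ is a random walk whose increments have exponential tails. Their mean is zero by (F3). For $T_j\le t<T_{j+1}$, we have $j\le t$ and
$$Z_{T_j}^+\le Z_t^+\le X_t^+\le Z_{T_j}^++(T_{j+1}-T_j).$$
Bernstein's inequality and a union bound now give, for either sign and every $M\ge1$,
$$\mathbb P\Big(\max_{t\le M}\max\big(|Z_t^\pm-v_\pm t|,\,|X_t^\pm-v_\pm t|\big)>M^{3/5}\ \Big|\ \text{the origin percolates}\Big)\le Ce^{-cM^{1/5}}.\tag{6}$$

**Step 5: conclusion.**

Put $\tau_f=1/v_+$, $\tau_s=1/v_-$ and $\psi(t)=\max(t,K)^{3/5}$. Consider the $O(N^3)$ sites in layers $0,\dots,N$ that lie between $0$ and $N^2$ time steps before $z$. Let $G_z$ be the event that each of them satisfies one of the following:

- all paths from it have fewer than $K^{3/5}$ steps;
- it percolates, and the quantities $X_t^\pm$ and $Z_t^\pm$ seen from it are within $\psi(t)$ of $v_\pm t$ for all $t$.

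By (5), and by (6) summed over $M\ge K$, the event $G_z$ fails with probability at most $CN^3e^{-cK^{1/5}}$. After decreasing $c$, this is at most $e^{-cK^{1/5}}$ for large $K$.

On $G_z$, a path from one of these sites that has $t$ steps and descends $d$ layers satisfies
$$v_-t-\psi(t)\le d\le v_+t+\psi(t).\tag{7}$$
The left inequality gives $t=O(\max(d,K))$. This proves part 1 of the lemma, and shows that $G_z$ covers all sites in layers $0,\dots,N$ reachable from $z$. It also gives $\psi(t)=O(\max(d,K)^{3/5})=o(\delta(d))$, so (7) proves part 2.

For part 3, a reachable site in a layer at least $K^{3/5}$ is live if and only if it percolates. Indeed, a live site there has a path with at least $K^{3/5}$ steps, and an infinite path reaches layer $0$ by (7). So the fast path agrees with $Z^+$, and the slow path with $Z^-$, as long as they are above layer $\lceil K^{3/5}\rceil$. By (7), the rest of either path has $O(K^{3/5})$ steps. Their numbers of steps therefore differ from $\tau_fd$ and $\tau_sd$, respectively, by $O(\max(d,K)^{3/5})$. For large $K$ this is at most $\delta(d)$. ∎
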